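# Optimal Tradeoffs Between Width, Depth, Parameter Magnitude, and Precision in Neural Approximation and Minimax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a neural network is limited by its width $N$, its depth $L$, the bound $T$ on its parameters, and the number $B$ of bits in each parameter. For the bounded $1$-Lipschitz Dyadic–Triangular Activation, Li, Shen, Yang, and Zhang found the sharp width–radius and width–bits laws at fixed depth, for Hölder smoothness at most one and error in $L^p$ with $p<\infty$. We determine the dependence on all four resources, for every smoothness $s>0$. For functions bounded by one in a ball of $B^s_{q,r}([0,1]^d)$, with $q\ge1$, $0<p\le\infty$, and $s/d>1/q-1/p$, the optimal $L^p$ error is
$$\Theta\Big(\big[N^2L\min\{B,\,L\log(eNT)\}\big]^{-s/d}\Big).$$
This holds for all $T\ge1$ and $B\ge2$, all depths above a constant, and all widths above $d$ plus an absolute constant. In particular, the width–depth–radius and width–depth–bits laws proposed by those authors are true. No Lipschitz activation achieves a better order. Least squares attains the minimax risk, with no logarithmic factor, whenever the bracketed quantity has order $M^{d/(2s+d)}$ at sample size $M$.

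## 1 Introduction

A network class used for regression has to approximate the unknown function while remaining small enough to be fitted from data. For a class $\mathcal G$ of functions bounded by one, least squares on $M$ observations satisfies
$$\mathbb E\|\widehat f_M-f\|_{L^2(\mu)}^2\lesssim\underbrace{\inf_{g\in\mathcal G}\|g-f\|_{L^2(\mu)}^2}_{\text{approximation}}+\underbrace{\frac{1+\log\mathcal N((48M)^{-1},\mathcal G)}{M}}_{\text{estimation}},\tag{1.1}$$
where $\mu$ is the design law and $\mathcal N$ is the covering number in the supremum norm.

Suppose that $\mathcal G$ consists of networks with a Lipschitz activation, width $N$, depth $L$, and $B$-bit parameters of magnitude at most $T$. There are about $N^2L$ parameters. Only the first $\mathcal O(L\log(eNT))$ bits of each affect the output at the relevant accuracy. The entropy in (1.1) is therefore controlled by
$$V=V(N,L,T,B):=N^2L\min\{B,\,L\log(eNT)\}.\tag{1.2}$$
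A class of entropy $V$ cannot approximate all functions of smoothness $s$ on $[0,1]^d$ with error of smaller order than $V^{-s/d}$. We ask whether one activation reaches this limit however the four resources are allocated.

Li, Shen, Yang, and Zhang (2026, Theorems 2.3–2.5) introduced the Dyadic–Triangular Activation (DTA) and proved the orders $[N^2\log(eNT)]^{-s/d}$ and $[N^2B]^{-s/d}$. Their theorems concern a fixed depth, Hölder smoothness $s\le1$, and finite $p$. Their concluding section suggests, without proof, the orders $[N^2L^2\log(eNT)]^{-s/d}$ and $[N^2LB]^{-s/d}$ for growing depth.

### 1.1 Main contributions

Let $\mathcal K$ consist of the functions bounded by one in a Besov, Sobolev, or Hölder ball with smoothness $s>0$ and integrability $q\in[1,\infty]$. For $0<p\le\infty$ and $s/d>1/q-1/p$, Theorems 2.1 and 2.2 give
$$\sup_{f\in\mathcal K}\ \inf_{g\in\mathcal F_{\mathtt{DTA}}(N,L,T,B)}\|f-g\|_{L^p}\asymp V(N,L,T,B)^{-s/d}.\tag{1.3}$$
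The estimate is uniform over $N\ge d+c_0$, $L\ge L_0$, $T\ge1$, and $B\ge2$, with no relation imposed between them. It has the following consequences.

- **Width–depth–radius.** For real parameters in $[-T,T]$, the order is $[N^2L^2\log(eNT)]^{-s/d}$.
- **Width–depth–bits.** For $B$-bit parameters, the order is $[N^2LB]^{-s/d}$. This includes parameters in $\{-1,0,1\}$, in the uniform norm and at every smoothness.
- **Saturation.** Under both constraints, more precision improves the order exactly until $B\asymp L\log(eNT)$.
- **Regression.** Every allocation with $V\asymp M^{d/(2s+d)}$ gives the minimax risk $\mathcal O(M^{-2s/(2s+d)})$ (Theorem 2.3).

To our knowledge, the DTA laws for $s>1$ and for targets with $q<\infty$ are new even at fixed depth. We do not compute $c_0$ and $L_0$, so the explicit small architectures of Li et al. are not recovered.

The proof separates the target from the architecture. We encode the target in $\mathcal O(V/\log V)$ integers of $\mathcal O(\log V)$ bits, so that one approximate value can be recovered by a *bounded* number of table reads and arithmetic operations. We then show that each such operation fits into the network under every allocation of resources. The number of operations must be bounded because $V$ can tend to infinity while the architecture stays fixed.

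### 1.2 Related work and comparison

Table 1 lists the closest approximation bounds.

**Table 1.** Unsquared approximation errors.

| Reference | Activation | Targets and norm | Variable resources | Error order |
|---|---|---|---|---|
| Yang (2025) | ReLU | Besov, $p\le\infty$ | $N,L$, with $T=\infty$ | $[N^2L^2]^{-s/d}$ |
| Nagler (2026) | ReLU | Hölder, $s>0$, $p=\infty$ | $N,L$, with $T=1$ | $[N^2L^2\log N]^{-s/d}$ |
| Li et al. (2026) | DTA | Hölder, $s\le1$, $p<\infty$ | $N,T$ or $N,B$ | $[N^2\log(eNT)]^{-s/d}$ or $[N^2B]^{-s/d}$ |
| Chen et al. (2026) | DTA and perturbations | Hölder, $s\le1$, $p=\infty$ | $N,T$ | $[N^2\log(eNT)]^{-s/d}$ |
| **This paper** | DTA | bounded Besov, $s>0$, $p\le\infty$ | $N,L,T,B$ | $V(N,L,T,B)^{-s/d}$ |

**Approximation with ReLU.** Bit extraction (Bartlett, Maiorov, and Meir 1998) underlies the fast rates of deep ReLU networks on Hölder classes (Yarotsky 2018; Shen, Yang, and Zhang 2022b) and on Besov classes (Siegel 2023; Yang 2025). Nagler (2026) obtains the exact Hölder order for bounded parameters. For univariate Lipschitz targets, Ou, Schenkel, and Bölcskei (2024) describe an exchange of depth for precision and a saturation in $B$. Their result is the precedent for the minimum in (1.2). At a fixed ReLU architecture, however, no choice of $T$ and $B$ makes the error tend to zero.

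**Minimax regression.** Suzuki (2019) treats Besov classes with logarithmic losses. Rates without such losses are known for univariate Lipschitz functions (Ou and Bölcskei 2024), for Hölder smoothness $s\le1$ (Li et al. 2026), and for all Hölder classes (Nagler 2026).

**Fixed-size approximation.** Elementary activations that make one architecture universal were found by Yarotsky (2021) and Shen, Yang, and Zhang (2022a). Cheng, Wang, and Wang (2026) reach the optimal bit count for $s\le1$ with a discontinuous activation that tabulates digits. Chen, Ye, and Zhang (2026) extend the fixed-depth DTA radius law to the uniform norm and to spheres. They also control the Hölder seminorm of the approximant, which we do not.

**Sources of the method.** From Li et al. we take the staircase formula, frequency multiplication by repeated neurons, and the storage of codes in square weight matrices. Adaptive partitions driven by a superadditive set function are due to Birman and Solomyak (1967); Lemma 3.1 is a version whose tree has bounded depth. A shared dictionary of local patterns saves a logarithm in Yarotsky (2017) and in succinct data structures (Jacobson 1989). Shifted grids are blended as in Yarotsky (2021) and Chen et al. (2026).

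## 2 Setting and main results

Function norms are taken on $[0,1]^d$, and $\log$ is the natural logarithm. We write $y_+=\max\{y,0\}$ and $\operatorname{clip}(y)=\max\{-1,\min\{1,y\}\}$.

### 2.1 The activation

Let $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$. The activation $\sigma=\mathtt{DTA}$ is
$$\sigma(t)=\begin{cases}2^t-1,&t<0,\\ \tau(t),&t\ge0.\end{cases}$$
It is $1$-Lipschitz with values in $(-1,1]$, and
$$\sigma(z)=z\ \ (0\le z\le1),\qquad \sigma(z+2)=|z|\ \ (|z|\le1),\qquad \tau(k\tau(z))=\tau(kz)\ \ (k\in\mathbb N).\tag{2.1}$$

### 2.2 Network convention

A network with activation $\varphi$ is a map $\mathcal L_{\ell+1}\circ\varphi\circ\mathcal L_\ell\circ\cdots\circ\varphi\circ\mathcal L_1$ with affine $\mathcal L_j$. Its depth is $\ell$, its width is the largest hidden dimension, and its parameters are the weights and biases of all the $\mathcal L_j$.

As in Li et al., a network has *$B$-bit parameters* if they all lie in one set
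$$\mathbb Q^i_j=(-2^{i+1},2^{i+1})\cap2^{-j}\mathbb Z,\qquad i,j\in\mathbb N_0,\quad i+j+2=B.$$
Let $\mathcal F_\varphi(N,L,T,B)$ consist of the functions $\operatorname{clip}\circ\phi$ on $[0,1]^d$, where $\phi$ has width at most $N$, depth at most $L$, and $B$-bit parameters in $[-T,T]$. Throughout, $T\ge1$ and $B\ge2$. Either of them, but not both, may be $\infty$, which removes that constraint.

### 2.3 Target classes and approximation theorems

Fix $s>0$, $q\in[1,\infty]$, and $r\in(0,\infty]$. With $\omega$ denoting the $L^q$ modulus of smoothness of order $\lfloor s\rfloor+1$, the Besov quasi-norm is
$$\|f\|_{B^s_{q,r}}=\|f\|_{L^q}+\big\|(2^{js}\omega(f,2^{-j}))_{j\ge0}\big\|_{\ell^r}.$$
Let $\mathcal K$ be the set of functions with $|f|\le1$ in a fixed ball, centered at zero, of one of the following spaces: $B^s_{q,r}$, the Sobolev space $W^{s,q}$, or the Hölder space of order $s$ (for which $q=\infty$). Each such ball is bounded in $B^s_{q,\infty}$. The condition $|f|\le1$ matches the clipping, and it is only a normalization when $s>d/q$. Put
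$$\mathcal E_\varphi(N,L,T,B)=\sup_{f\in\mathcal K}\ \inf_{g\in\mathcal F_\varphi(N,L,T,B)}\|f-g\|_{L^p}.$$

**Theorem 2.1 (Joint width–depth–radius–bits approximation).** *There is an absolute constant $c_0$ with the following property. Let $p\in(0,\infty]$ and $s/d>1/q-1/p$. There are $L_0$ and $C_1$, depending only on $\mathcal K$ and $p$, such that for all $N\ge d+c_0$, $L\ge L_0$, $T\ge1$, and $B\ge2$,*
$$\mathcal E_{\mathtt{DTA}}(N,L,T,B)\le C_1\big[N^2L\min\{B,\,L\log(eNT)\}\big]^{-s/d}.$$

The width threshold is optimal up to the additive constant, since a network of width less than $d$ is constant along some direction. The proof is in Section 3. The matching lower bound is a standard entropy comparison.

**Theorem 2.2 (Lower bound).** *Let $p\in(0,\infty]$ and let $\varphi$ be globally Lipschitz. There is $c_1=c_1(\mathcal K,p,\varphi)>0$ such that for all $N,L\in\mathbb N$, $T\ge1$, and $B\ge2$,*
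$$\mathcal E_\varphi(N,L,T,B)\ge c_1\big[N^2L\min\{B,\,L\log(eNT)\}\big]^{-s/d}.$$

**Remark 2.1 (Perturbed activations).** Chen et al. (2026, Proposition 3.1) reproduce every DTA network exactly with any of their Lipschitz periodic perturbations of DTA. The new network has width $C(d+N)$, depth $C(L+1)$, and the same radius, with $C$ absolute. Hence (1.3) with $B=\infty$ also holds for their family, with larger thresholds on $N$ and $L$.

### 2.4 Sampling model and the regression rate

We observe $f(X_i)+\varepsilon_i$ for $i=1,\dots,M$, where $f\in\mathcal K$. The $X_i$ are i.i.d. with a law $\mu$ of density at most $\kappa$. The errors are i.i.d., centered, $\sigma_0$-sub-Gaussian, and independent of the $X_i$.

**Theorem 2.3 (Optimal regression).** *Let $s/d>1/q-1/2$, and let $N,L,T,B$ be as in Theorem 2.1 with $p=2$. Suppose that*
$$c_-M^{\frac d{2s+d}}\le V(N,L,T,B)\le c_+M^{\frac d{2s+d}}$$
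*for fixed $c_\pm>0$. If a measurable estimator $\widehat f_M$ minimizes the empirical squared loss over $\mathcal F_{\mathtt{DTA}}(N,L,T,B)$ to within $M^{-1}$, then*
$$\sup_{f\in\mathcal K}\mathbb E\|\widehat f_M-f\|^2_{L^2(\mu)}\le C_2M^{-\frac{2s}{2s+d}},$$
*where $C_2$ depends only on $\mathcal K,\kappa,\sigma_0,c_-,c_+$.*

This order is minimax under uniform design and Gaussian noise (Stone 1982; Tsybakov 2009). At constant width and unit radius, for example, one may take $B=2$ and $L\asymp M^{d/(2s+d)}$, or $B\asymp L\asymp M^{d/(4s+2d)}$.

## 3 Proof of Theorem 2.1

Sections 3.1 and 3.2 describe the operations available to the network. Sections 3.3 and 3.4 express the target through a bounded number of these operations. Section 3.5 assembles the approximant.

### 3.1 Working budgets and modules

In this section and the appendices, $N,L\in\{1,4,16,\dots\}$ are working sizes. They are matched to the prescribed budgets at the end of Section 3.5. Fix integers $a,b$ with
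$$0\le a\le b\le L\log_2R,\qquad\text{where } R=2^{a+3}\sqrt N,\tag{3.1}$$
and set
$$\mathbb A=2^{-b}\mathbb Z\cap[-2^a,2^a],\qquad S=N^2L(b+1),\qquad H=RL,\qquad\lambda=\frac{\log H}{\log R}.$$
Thus $\mathbb A$ is the parameter alphabet and $S$ measures the storage. The numbers $R$ and $H$ are powers of two. Moreover $S\le H^5$ and $1\le\lambda\le1+\log_2L$, so $\lambda^2=\mathcal O(\sqrt L)$.

The letter $c$ denotes absolute constants. Constants written $C$ or $\mathcal O(\cdot)$ may depend on $\mathcal K$, $p$, and fixed exponents such as $A$ below. They never depend on $N,L,a,b$, the target, or the stored data.

A *module* is a composition of layers $z\mapsto\sigma(\mathbf Wz+\mathbf b)$ with entries in $\mathbb A$. By (2.1), one neuron carries a value in $[0,1]$ through a layer unchanged. Appending $z\mapsto\sigma(z+2)$ makes the outputs of a module lie in $[0,1]$ on every input, and we always do so.

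If we repeat each neuron $k$ times and add $k$ neurons equal to one, any sum of $k$ elements of $\mathbb A$ becomes available as a weight or bias. This needs one extra initial layer. We use it in two ways:

- integer coefficients bounded by $c$ cost an absolute factor in width;
- a module of absolutely bounded width that also uses integer coefficients bounded by $R$ can be realized with width $c\sqrt N$.

By (2.1), the following expressions are computed exactly whenever the arguments of the absolute values lie in $[-1,1]$ and $u\ge0$:
$$2\min\{z,z'\}=z+z'-|z-z'|,\qquad \rho_u(y):=|y|-|y-u|+u=2\min\{y_+,u\}.\tag{3.2}$$

**Definition 3.1.** Let $X\subset[0,1]^k$ and $F:X\to[0,1]^{k'}$, with $k,k'\le c$; both may depend on the budgets. We call $F$ *feasible* if, for every fixed $A$, there are $A'=\mathcal O(1)$ and a module $\phi$ of width at most $cN$ and depth $\mathcal O(L)$ such that
$$\|\phi(z')-F(z)\|_\infty\le H^{-A}\qquad\text{whenever } z\in X,\ z'\in[0,1]^k,\ \|z'-z\|_\infty\le H^{-A'}.$$
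We call $F$ *light* if width $c\sqrt N$ and depth $\mathcal O(\sqrt L)$ suffice.

We apply the same terms to maps whose arguments and values lie in $[0,H^{\mathcal O(1)}]$, after dividing these by a fixed integer power of $H$. Proposition 3.1(i) shows that the choice of power does not matter.

A *program* is a straight-line list of $\mathcal O(1)$ instructions on such numbers that holds at most $c$ values at any time. If every instruction is light, or every instruction is feasible, on the values that occur, then so is the program. To see this, choose the accuracies from the last instruction to the first, compose the modules, and carry the unused values.

### 3.2 Arithmetic and the table decoder

For $0<\delta<1$ and $y\ge0$, we use the staircase of Li et al. in the form
$$\operatorname{St}_\delta(y)=\left|y-1+\tau\left(\tau(y)+\frac{\tau(y+\delta)+\delta-\tau(y)}{2\delta}\right)\right|\le y+1.$$
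Suppose that $\{y\}:=y-\lfloor y\rfloor\le1-\delta$. The argument of the outer $\tau$ is then $1+\{y\}$ if $\lfloor y\rfloor$ is even, and $1-\{y\}$ if it is odd. Hence
$$\operatorname{St}_\delta(y)=\lfloor y\rfloor\qquad\text{if }\{y\}\le1-\delta.\tag{3.3}$$

**Proposition 3.1 (Arithmetic).** *The following maps are light.*

*(i) The maps $z\mapsto\tau(2^mz)$ and $z\mapsto2^{-m}z$ on $[0,1]$, for integers $0\le m=\mathcal O(\log H)$.*

*(ii) On numbers in $[0,H^{\mathcal O(1)}]$: real constants, sums, products, $|y-y'|$, minima, maxima, $\tau$, and $\operatorname{St}_\delta$ with $\delta\ge H^{-\mathcal O(1)}$.*

*(iii) The map $y\mapsto2^{-y}$ on $[0,R]$.*

*(iv) The quotient and remainder of an integer in $[0,H^{\mathcal O(1)}]$ on division by a prescribed positive integer in that range.*

**Proposition 3.2 (Table decoder).** *Fix $A\ge1$ and let $S$ be sufficiently large in terms of $A$. If $n\le AS/\log S$ and $y_0,\dots,y_{n-1}$ are integers in $[0,S^A]$, then $k\mapsto y_k$ is feasible.*

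The proofs are in Appendices A and B. In a program, a signed number is held as the difference of two nonnegative values.

### 3.3 Adaptive partitions of bounded depth

Replacing $p$ by $\max\{p,q\}$ only strengthens Theorem 2.1. If $q=\infty$, we then replace $q$ by a finite number larger than $\max\{1,d/s\}$. We may therefore assume that $1\le q<\infty$, $q\le p\le\infty$, $s/d>1/q-1/p$, and $\mathcal K$ is bounded in $B^s_{q,\infty}$.

Let $\Omega=[0,1)^d$, and let $t>0$ be a noninteger with $\vartheta:=t/d-1/q+1/p>0$. For a cube $Q\subset\Omega$, put
$$E(f,Q)=\sum_{|\gamma|=\lfloor t\rfloor}\int_Q\int_Q\frac{|\partial^\gamma f(x)-\partial^\gamma f(y)|^q}{|x-y|^{d+(t-\lfloor t\rfloor)q}}\,dx\,dy.$$
The norm of $W^{t,q}=B^t_{q,q}$ is given by $\|f\|_{W^{t,q}}^q=\sum_{|\gamma|\le\lfloor t\rfloor}\|\partial^\gamma f\|_{L^q}^q+E(f,\Omega)$. We use three classical results.

- **(F1)** For each $f\in W^{t,q}$ there is a polynomial $P$ of degree at most $\lfloor t\rfloor$ with $\|f-P\|_{W^{t,q}}\le CE(f,\Omega)^{1/q}$ (Dupont and Scott 1980, Section 6).
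- **(F2)** The unit ball of $W^{t,q}$ is bounded in $L^p$. For each $k\in\mathbb N$ it is covered by $2^k$ balls of $L^p$-radius $Ck^{-t/d}$ (Birman and Solomyak 1967; see also Edmunds and Triebel 1996, Chapter 3). After doubling $C$, the centers may be taken in the unit ball.
- **(F3)** Let $0<t_0<s<t_1$ with $t_0,t_1$ nonintegers and $s=(1-\theta)t_0+\theta t_1$. Then $B^s_{q,\infty}=(W^{t_0,q},W^{t_1,q})_{\theta,\infty}$ (DeVore and Popov 1988). Evaluating the $K$-functional at $S^{-(t_1-t_0)/d}$ splits every $f\in\mathcal K$ as $f=f_0+f_1$ with $\|f_i\|_{W^{t_i,q}}\le CS^{(t_i-s)/d}$.

A *cube tree of depth $J$* has root $\Omega$. Each cube $Q$ of generation less than $J$ is divided into $k_Q^d$ congruent half-open cubes, where $k_Q=1$ is allowed. The leaves are the cubes of generation $J$. We write $f_Q$ for the restriction of $f$ to $Q$, with its argument rescaled to $\Omega$.

**Lemma 3.1 (Bounded-depth partition).** *There is $J=J(d,t,p,q)$ with the following property. For $\|f\|_{W^{t,q}}\le1$ and every integer $n\ge2$, there is a cube tree of depth $J$ with $\mathcal O(n)$ nodes whose leaves satisfy*
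$$f_Q=P_Q+\alpha_Qh_Q,\qquad\|h_Q\|_{W^{t,q}}\le1,\qquad\big\|(|Q|^{1/p}\alpha_Q)_Q\big\|_{\ell^p}\le Cn^{-t/d}.\tag{3.4}$$
*Here $\alpha_Q\ge0$ and $P_Q$ is a polynomial of degree at most $\lfloor t\rfloor$. The numbers $k_Q$, $|Q|^{-1}$, $\alpha_Q$, and the coefficients of $P_Q$ are bounded by $n^{\mathcal O(1)}$.*

*Proof.* Let $\nu(Q)=E(f,Q)+|Q|$, and choose
$$k_Q=\big\lceil(n\nu(Q))^{1/d}\big\rceil,\qquad J=1+\lceil1/(q\vartheta)\rceil.$$
The values of $\nu$ on any partition of $\Omega$ into cubes sum to at most $2$, and $k_Q^d\le2^d(1+n\nu(Q))$. The generation sizes therefore satisfy $n_{j+1}\le2^d(n_j+2n)$. Hence there are $\mathcal O(n)$ nodes.

Fix a leaf $Q$ and put $\Lambda=\max\{1,n\nu(Q)\}$. The first division on the path to $Q$ reduces volume by a factor of at least $n$, since $\nu(\Omega)\ge1$. Each later division reduces it by a factor of at least $\Lambda$, since $\nu$ is monotone. Thus $|Q|\le n^{-1}\Lambda^{1-J}$, while $E(f,Q)\le\Lambda/n$.

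A change of variables gives $E(f_Q,\Omega)=|Q|^{tq/d-1}E(f,Q)$. By (F1), the decomposition in (3.4) holds with $\alpha_Q=C|Q|^{t/d-1/q}E(f,Q)^{1/q}$. Consequently,
$$|Q|^{1/p}\alpha_Q=C|Q|^\vartheta E(f,Q)^{1/q}\le Cn^{-\vartheta-1/q}\Lambda^{1/q-(J-1)\vartheta}\le Cn^{-t/d-1/p}.$$
Taking the $\ell^p$ norm over $\mathcal O(n)$ leaves proves (3.4).

Finally, $k_Q\le2n$ at every node, so leaves have $|Q|\ge(2n)^{-dJ}$. This bounds $\alpha_Q$ and $\|P_Q\|_{L^q}\le|Q|^{-1/q}+\alpha_Q$, and hence the coefficients of $P_Q$. ∎

### 3.4 Encoding the target

The table decoder holds only $n\asymp S/\log S$ entries. The polynomials $P_Q$ alone would therefore lose a factor $(\log S)^{t/d}$. We recover it by storing one more integer per leaf, which points to an approximation of $h_Q$ in a shared dictionary.

**Proposition 3.3 (Grid evaluation).** *Let $S$ be sufficiently large and $f\in\mathcal K$. There are an integer $2\le K\le S^{\mathcal O(1)}$ and a map $G:\{0,\dots,K-1\}^d\to[0,1]$ with the following properties.*

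*(i) The map $Z=\sum_{j=1}^dK^{j-1}Y_j\mapsto G(Y)$ is feasible.*

*(ii) The function $\Delta(x)=\max\{|f(x)-(2G(Y)-1)|:\|Y-Kx\|_\infty\le2\}$ satisfies $\|\Delta\|_{L^p}\le CS^{-s/d}$.*

*Proof.* Let $n=\lceil S/\log S\rceil$.

**Step 1: the dictionary.** Let $t$ be as in Section 3.3. By (F2), the unit ball of $W^{t,q}$ contains at most $\sqrt n$ functions $h_i$ that approximate all its members within $C(\log n)^{-t/d}$ in $L^p$.

Apply Lemma 3.1 to each $h_i$, with $\lceil\sqrt n\rceil$ in place of $n$, and keep only the polynomials. This gives piecewise polynomials $\widetilde h_i$ with $\|h_i-\widetilde h_i\|_{L^p}\le Cn^{-t/(2d)}$. Their trees have $\mathcal O(n)$ nodes in total.

Now let $\|F\|_{W^{t,q}}\le1$ and apply Lemma 3.1 to $F$ and $n$. For each leaf choose $i(Q)$ with $\|h_Q-\widetilde h_{i(Q)}\|_{L^p}\le C(\log n)^{-t/d}$. Define $\widetilde F$ by
$$\widetilde F_Q=P_Q+\alpha_Q\widetilde h_{i(Q)}.\tag{3.5}$$
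By (3.4),
$$\|F-\widetilde F\|_{L^p}\le C(n\log n)^{-t/d}\le CS^{-t/d}.$$

**Step 2: a general target.** Choose nonintegers $t_0<s<t_1$ with $t_0/d>1/q-1/p$, and split $f=f_0+f_1$ by (F3). Apply Step 1 to each part after normalization. We obtain functions $g_0,g_1$ of the form (3.5) with
$$\|f_i-g_i\|_{L^p}\le CS^{(t_i-s)/d}S^{-t_i/d}=CS^{-s/d}.$$
All amplitudes $\alpha_Q$ and polynomial coefficients are bounded by $S^{\mathcal O(1)}$. Round them to multiples of $S^{-A}$, with a fixed integer $A$ so large that this estimate persists. Then $g=\operatorname{clip}(g_0+g_1)$ satisfies $\|f-g\|_{L^p}\le CS^{-s/d}$. Set
$$G(Y)=\tfrac12\big(1+g(Y/K)\big),$$
where $K$ will be chosen in Step 4.

**Step 3: evaluation.** Number the $\mathcal O(n)$ nodes of all the trees so that the children of each node are consecutive and in lexicographic order. For a node $v$, store those of the following data that apply:

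- its division factor $k_v$ and the number $\pi_v$ of its first child;
- its amplitude and the positive and negative parts of its polynomial coefficients, multiplied by $S^A$;
- the number of the root of its dictionary tree.

These form $\mathcal O(1)$ tables, each covered by Proposition 3.2.

Suppose a point has local coordinates $Y/K$ in the cube $v$. The child $v'$ containing it, and its local coordinates $Y'/K$ in that child, are given by
$$i_j=\lfloor k_vY_j/K\rfloor,\qquad Y_j'=k_vY_j-Ki_j,\qquad v'=\pi_v+\sum_{j=1}^dk_v^{d-j}i_j.$$
In particular, $Y'$ again lies in $\{0,\dots,K-1\}^d$. After $J$ such steps we reach a leaf and evaluate $P_Q$. We then move to the dictionary root, make $J$ more steps, and evaluate the second term of (3.5). Doing this for $g_0$ and $g_1$ gives $G(Y)$ after $\mathcal O(1)$ table reads and operations from Proposition 3.1.

Only an absolute number of values need be held at once. Indeed, keep $Y$ and $Y'$ packed as single base-$K$ integers, extract one coordinate at a time, and accumulate sums and products one term at a time. The computation is therefore a program, which proves (i).

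**Step 4: nearby grid points.** Suppose $p<\infty$. Each $g_i$ is a polynomial with Lipschitz constant at most $S^C$ on each cube of a partition whose side lengths are at least $S^{-C}$. Here $C$ does not depend on $K$.

The points within distance $2/K$ of the boundary of their cube, in either partition, have measure at most $8dS^C/K$. At these points $\Delta\le2$. Elsewhere $\Delta(x)\le|f(x)-g(x)|+\mathcal O(S^C/K)$. Taking $K$ to be a large fixed power of $S$ proves (ii).

If $p=\infty$, then $s>d/q$. By the Besov embedding theorem, $\mathcal K$ is bounded in a Hölder space of some exponent $\gamma\in(0,1)$. The bound $|f-g|\le CS^{-s/d}$ holds at every point of $\Omega$, because both functions are continuous on each cell of a partition into half-open boxes. Hence $\Delta\le CS^{-s/d}+CK^{-\gamma}$, and a large fixed power of $S$ again suffices. ∎

### 3.5 Completion of the proof

*Proof of Theorem 2.1.* We first construct a network with parameters in $\mathbb A$, width at most $d+cN$, depth at most $CL$, and error at most $CS^{-s/d}$. For bounded $S$ the zero network suffices. Otherwise take $K$, $G$, and $\Delta$ from Proposition 3.3.

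**Step 1: shifted grids.** Define the $1$-periodic functions
$$\psi_0(y)=\min\big\{1,\big(2\tau(2y+\tfrac14)-\tfrac12\big)_+\big\},\qquad\psi_1=1-\psi_0.$$
Then $\psi_0=0$ on $[3/4,1]$ and $\psi_1=0$ on $[1/4,1/2]$. Thus $\psi_\epsilon(y)\ne0$ implies $\{y+\epsilon/2\}<3/4$.

For $x\in[0,1]^d$ and $\epsilon\in\{0,1\}^d$, put $y_j=(K-1)x_j$ and
$$\Psi_\epsilon=\prod_{j=1}^d\psi_{\epsilon_j}(y_j),\qquad Y_j^\epsilon=\operatorname{St}_{1/4}(y_j+\epsilon_j/2),\qquad Z_\epsilon=\sum_{j=1}^dK^{j-1}Y_j^\epsilon.$$
The weights $\Psi_\epsilon$ are nonnegative and sum to one. If $\Psi_\epsilon\ne0$, then (3.3) gives $Y^\epsilon\in\{0,\dots,K-1\}^d$ and $\|Y^\epsilon-Kx\|_\infty\le2$.

**Step 2: the network.** Carry $x$ in $d$ neurons and treat the $2^d$ shifts in succession. For each shift, approximate $\Psi_\epsilon$ and $Z_\epsilon$ by $d$ light updates, one per coordinate. Then apply the module of Proposition 3.3(i) to the approximate $Z_\epsilon$.

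The output $\Gamma_\epsilon$ of this module always lies in $[0,1]$. When $\Psi_\epsilon\ne0$, it approximates $G(Y^\epsilon)$ to any prescribed accuracy $H^{-A}$. Multiply it by the approximate $\Psi_\epsilon$ and add the result to an accumulator.

Multiplication is light on all of $[0,1]^2$, so the shifts with $\Psi_\epsilon=0$ contribute only $\mathcal O(H^{-A})$. Since $S\le H^5$, the accuracies can be chosen so that the final accumulator $z(x)\in[0,1]$ satisfies
$$\Big|z(x)-\sum_{\epsilon:\,\Psi_\epsilon\ne0}\Psi_\epsilon G(Y^\epsilon)\Big|\le S^{-s/d}\qquad\text{for every }x\in[0,1]^d.$$
Two copies of this neuron give the output $\phi=2z-1\in[-1,1]$. Then $|f-\phi|\le\Delta+2S^{-s/d}$, so $\|f-\phi\|_{L^p}\le CS^{-s/d}$. The width is at most $d+cN$ and the depth is at most $CL$.

**Step 3: the prescribed budgets.** Let $c_0$ and $L_0$ be the constants in these last two bounds. Write the budgets of the theorem as $\bar N,\bar L,T,B$. Take the largest powers of four $N,L$ with $d+c_0N\le\bar N$ and $L_0L\le\bar L$, so that $N\asymp\bar N$ and $L\asymp\bar L$. Choose
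$$a=\min\{\lfloor\log_2T\rfloor,\lfloor B/2\rfloor-1\},\qquad b=\min\{\lfloor B/2\rfloor-1,\,L\log_2R\}.$$
Then (3.1) holds and $\mathbb A\subset[-T,T]$. For finite $B$ we also have $\mathbb A\subset\mathbb Q^a_{B-2-a}$.

If $b=\lfloor B/2\rfloor-1$, then $b+1\ge B/3$. Otherwise $a\le b<\lfloor B/2\rfloor-1$, which forces $a=\lfloor\log_2T\rfloor$. In that case $R\ge4T\sqrt N$ and $b=L\log_2R\gtrsim\bar L\log(e\bar NT)$. In both cases $S\gtrsim V(\bar N,\bar L,T,B)$, and the theorem follows. ∎

## 4 Proofs of Theorems 2.2 and 2.3

Both proofs rest on one covering estimate. They follow Section 5 of Li et al., with the depth kept explicit. Let $\mathcal N(\delta,\mathcal G)$ be the least number of supremum-norm balls of radius $\delta$, centered in $\mathcal G$, that cover $\mathcal G$.

**Lemma 4.1 (Covering bound).** *Let $\varphi$ be globally Lipschitz and $A\ge1$. There is $C=C(\varphi,d,A)$ such that, for every $U\ge V(N,L,T,B)$,*
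$$\log\mathcal N\big((eU)^{-A},\mathcal F_\varphi(N,L,T,B)\big)\le CU.$$

*Proof.* There are at most $(N+1)^L$ architectures, each with $\mathcal O(N^2L)$ parameters. If $V=N^2LB$, counting the formats and parameter values shows that the class has at most $e^{CV}$ members.

Otherwise $V=N^2L^2\log(eNT)$. Put $\Gamma=(1+|\varphi(0)|+\operatorname{Lip}\varphi)(N+d+1)T$. By induction, the outputs of layer $j$ are bounded by $\Gamma^j$. If two parameter vectors differ by at most $\eta$ in each entry, the differences of their layer outputs satisfy $D_j\le\Gamma D_{j-1}+\Gamma^j\eta$. The two networks thus differ by at most $(L+1)\Gamma^{L+1}\eta$. Divide the parameter cube into small cubes and choose one admissible vector from each cube that contains one. This gives
$$\log\mathcal N(\delta,\mathcal F_\varphi(N,L,T,B))\le CN^2L\big(L\log(eNT)+\log(1/\delta)\big),\qquad0<\delta\le1.$$
Finally, $\log(eV)\le5L\log(eNT)$, and $x/\log(ex)$ increases on $[1,\infty)$. Hence $N^2L\le5V/\log(eV)\le5U/\log(eU)$. Taking $\delta=(eU)^{-A}$ proves the claim. ∎

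### 4.1 Proof of Theorem 2.2

It suffices to treat $p\le1$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$. For $m\in\mathbb N$ and $\xi\in\{0,1\}^{m^d}$, set
$$f_\xi(x)=\eta\,m^{-s}\sum_{k\in\{0,\dots,m-1\}^d}\xi_k\,\chi(mx-k).$$
Derivatives of order $j$ are $\mathcal O(\eta m^{j-s})$. The uniform modulus of smoothness of order $j$ at scale $h$ is therefore $\mathcal O(\eta m^{-s}\min\{1,(mh)^j\})$. It follows that $f_\xi\in\mathcal K$ for a small $\eta>0$ independent of $m$ and $\xi$.

For $m\ge8$, the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) provides at least $2^{m^d/8}$ vectors $\xi$ at mutual Hamming distance at least $m^d/8$. The corresponding functions are separated in $L^p$ by a constant multiple of $m^{-s}$.

Let $U=\max\{V,U_0\}$, with $U_0$ to be fixed, and let $\delta=(eU)^{-1-s/d}$. Lemma 4.1 gives a $\delta$-cover of the network class with at most $e^{CU}$ centers. Each $f_\xi$ satisfies $\|f_\xi-g\|_{L^p}^p\le\mathcal E_\varphi^p+\delta^p$ for some center $g$.

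Take the least $m\ge8$ with $2^{m^d/8}>e^{CU}$, so that $m^d=\mathcal O(U)$. Two of the separated functions share a center. Thus, for some $\eta'>0$ independent of $U$,
$$\eta'U^{-ps/d}\le2\mathcal E_\varphi^p+2\delta^p.$$
For a large fixed $U_0$, the last term is at most half of the left side. Since $U\le U_0V$, the theorem follows. ∎

### 4.2 Proof of Theorem 2.3

Let $\mathcal G=\mathcal F_{\mathtt{DTA}}(N,L,T,B)$. This class is bounded by one and separable in the supremum norm. For any such class and any $|f|\le1$, the oracle inequality of Li et al. (2026, Proposition 5.3) gives
$$\mathbb E\|\widehat f_M-f\|^2_{L^2(\mu)}\le4\inf_{g\in\mathcal G}\|g-f\|^2_{L^2(\mu)}+\frac3M+\frac{83+37\sigma_0^2}{M}\Big(1+\log\big[2\mathcal N((48M)^{-1},\mathcal G)\big]\Big).$$
Their statement uses empirical covering numbers, which are no larger than $\mathcal N$.

By Theorem 2.1, the first term is at most $4\kappa C_1^2V^{-2s/d}$. The lower bound on $V$ gives $(48M)^{-1}\ge(eV)^{-A}$ for a fixed $A$, so Lemma 4.1 bounds the other terms by $CV/M$. Both bounds have order $M^{-2s/(2s+d)}$. ∎

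## 5 Conclusion

For DTA networks, width, depth, radius, and precision affect the approximation order only through $N^2L\min\{B,L\log(eNT)\}$. This holds for bounded Hölder, Sobolev, and Besov targets of every smoothness under the strict embedding condition. The same quantity describes a family of allocations at which least squares is minimax optimal.

The activation enters the upper bound only through the elementary operations of Section 3.1 and Propositions 3.1 and 3.2. It remains open which other Lipschitz activations, in particular analytic ones, support these operations at every precision. The smallest admissible values of $c_0$ and $L_0$ are also unknown.

## Appendix A. Arithmetic: proof of Proposition 3.1

An $H^{\mathcal O(1)}$-Lipschitz map on $[0,1]^k$ is light as soon as modules of light size approximate it uniformly to every accuracy $H^{-A}$. We verify this for integers $A\ge1$. The main difficulty is division by a power of two, since $\mathbb A$ may contain only integers.

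**Step 1: amplification.** Write $2^m$ as a product of powers of two, each at most $R$, and use the last identity in (2.1). This computes
$$z\longmapsto\tau(2^mz)\quad\text{exactly, with width }c\sqrt N\text{ and depth }\mathcal O(1+m/\log R).\tag{A.1}$$
For $m=\mathcal O(\log H)$ the depth is $\mathcal O(\lambda)$. When $2^mz\le1$, the output is $2^mz$.

**Step 2: constants.** Start from $u_0=1+\sigma(-\log_2R)=1/R$, and iterate
$$u_{i+1}=\sigma(-2u_i)-2\sigma(-u_i)=(1-2^{-u_i})^2\in[u_i^2/4,\,u_i^2].$$
Let $u$ be the first iterate that is at most $H^{-A}$. It is reached after $\mathcal O(\lambda)$ steps, and $u\ge H^{-2A}/4$.

For $\gamma\in[0,1]$, the integer $\lfloor\gamma/u\rfloor$ has $\mathcal O(\lambda)$ digits in base $R$. Run Horner's rule $z\mapsto Rz+ju$ over its digits $j$, starting from zero. All intermediate values lie in $[0,\gamma]$, and the result is
$$\lfloor\gamma/u\rfloor u\in[\gamma-H^{-A},\gamma].$$
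The width is $c\sqrt N$ and the depth is $\mathcal O(\lambda)$. The output does not depend on the input of the module.

**Step 3: contraction.** Let $k=8\sqrt N$, so that $R=2^ak$. If $2^a\ge k$, then $a\ge\frac12\log_2R$. The weights $2^{-j}$ with $0\le j\le a$ belong to $\mathbb A$, so $\mathcal O(\lambda)$ layers compute $2^{-m}z$ exactly.

Suppose instead that $2^a<k$. Then $\beta:=k/4\ge k^{1/3}\ge R^{1/6}$. The least $J$ with $\beta^J\ge H^A$ is therefore $\mathcal O(\lambda)$. Put
$$\eta=(2^{m+1}k\beta^J)^{-1}\ge H^{-\mathcal O(1)},$$
and use Step 2 to produce a number $u\in[(1-1/k)\eta,\eta]$. For $z\in[0,1]$, define
$$D(z)=\sum_{j=1}^{k-1}\rho_u(z-j/k),\qquad\widehat z=\frac{D(z)}{2k\eta}=2^m\beta^JD(z).$$
The thresholds $j/k$ are sums of copies of the neuron $1/k=1+\sigma(-\log_2k)$, and the copies are shared among all $j$. Thus $D$ is computed exactly with width $ck$ and bounded depth.

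Each term of $D(z)$ lies in $[0,2u]$. It vanishes if $j\ge kz$, and it equals $2u$ if $j+1\le kz$. Hence $kz-2\le D(z)/(2u)\le kz$, which gives
$$0\le z-\widehat z\le3/k.$$
In particular $\widehat z\in[0,1]$, and (A.1) computes it exactly from $D(z)$.

Starting from $z_0=z$ and $v_0=0$, perform $J$ rounds of
$$z_{i+1}=\beta(z_i-\widehat z_i)\in[0,3/4],\qquad v_{i+1}=\beta\big(v_i+D(z_i)\big).$$
Telescoping gives
$$v_J=\sum_{i<J}\beta^{J-i}D(z_i)=2^{-m}\sum_{i<J}\beta^{-i}\widehat z_i=2^{-m}\big(z-\beta^{-J}z_J\big).$$
The $v_i$ are nondecreasing, so they all lie in $[0,1]$. Moreover $|v_J-2^{-m}z|\le H^{-A}$. Each round has depth $\mathcal O(\lambda)$, and the total depth is $\mathcal O(\lambda^2)=\mathcal O(\sqrt L)$. This proves (i).

**Step 4: products.** We use the standard second-difference approximation. Let $z,z'\in[0,1]$, and let $\epsilon$ be a negative integer power of $H$. Step 3 gives $v,v'\in[0,1]$ within $\epsilon^2$ of $\epsilon z,\epsilon z'$. Then
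$$\sigma(-v-v')-\sigma(-v)-\sigma(-v')=(1-2^{-v})(1-2^{-v'})=\epsilon^2(\log2)^2zz'+\mathcal O(\epsilon^3).$$
Amplifying by $\epsilon^{-2}$ shows that $\Pi(z,z')=(\log2)^2zz'$ is light. With $\gamma=1/(8(\log2)^4)\in(0,1)$, we have $zz'=8\,\Pi(\Pi(z,z'),\gamma)$. Multiplication on $[0,1]^2$ is therefore light.

**Step 5: the remaining operations.** Let $z=\eta y$ and $z'=\eta y'$, where $\eta$ now denotes the negative power of $H$ used for scaling. The scaled values of $y+y'$, $|y-y'|$, $yy'$, and $\tau(y)$ are
$$\tau(z+z'),\qquad|z-z'|,\qquad\tau(\eta^{-1}zz'),\qquad\eta\,\tau(\eta^{-1}z).$$
All four are light by the preceding steps. Minima, maxima, and $\operatorname{St}_\delta$ are programs in these operations and constants, which proves (ii).

For (iii), rescale to $z=y/R$ and use $2^{-y}=1+\sigma(-Rz)$. For (iv), equation (3.3) gives $\lfloor y/K\rfloor=\operatorname{St}_{1/(2K)}(y/K)$ for integers $y\ge0$ and $K\ge1$. The remainder is $|y-K\lfloor y/K\rfloor|$. ∎

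## Appendix B. Table decoder: proof of Proposition 3.2

We first retrieve stored weights exactly from an approximate address. Exactness is needed because the later digit extraction may amplify errors by a factor $R^L$.

### B.1 Exact selection

For $u>0$ and $j\in\mathbb N_0$, put
$$\chi_j(z)=\rho_u(z-4ju)-\rho_u\big(z-4(j+1)u\big).$$
By (3.2), for every $k\in\mathbb N_0$,
$$|z-(4k+2)u|\le u\quad\Longrightarrow\quad\chi_j(z)=2u\,\mathbf 1_{\{j=k\}}.\tag{B.1}$$

**Lemma B.1 (Exact selector).** *Let $1\le w\le N$ and $L'\ge1$ be integers. Prescribe vectors*
$$\theta(k_1,k_2,k_3)\in(\mathbb A\cap[0,1])^w,\qquad0\le k_1<L',\quad0\le k_2<N,\quad0\le k_3<\lfloor N/w\rfloor.$$
*There is a module of width $cN$ and depth $cL'$ that maps $(u,z_1,z_2,z_3)$ exactly to $8u\,\theta(k_1,k_2,k_3)$ whenever $0<u\le1/(8NL')$ and $|z_i-(4k_i+2)u|\le u$ for $i=1,2,3$.*

*Proof.* The bound on $u$ keeps all arguments of absolute values below in $[-1,1]$. Using $4N$ shared copies of $u$ for the thresholds, compute $\chi_j(z_2)$ and $\chi_j(z_3)$ for all $j<N$, and carry them.

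Let $\Theta_t$ be the matrix with entry $\theta_\nu(t,j,i)$ in row $(i,\nu)$ and column $j$. It has at most $N$ rows and exactly $N$ columns. Start with the vector $v=0$, and run one stage of bounded depth for each $t=0,\dots,L'-1$. Stage $t$ holds the counter $4tu$, computes $\chi_t(z_1)$, and updates
$$v\longleftarrow v+\Theta_t\big(2\min\{\chi_t(z_1),\chi_j(z_2)\}\big)_{j<N}.$$
By (B.1), the vector multiplied by $\Theta_t$ has entries $4u\,\mathbf 1_{\{t=k_1,\,j=k_2\}}$. After the last stage, $v_{i,\nu}=4u\,\theta_\nu(k_1,k_2,i)\in[0,4u]$. The outputs are
$$\sum_i2\min\{v_{i,\nu},2\chi_i(z_3)\}=8u\,\theta_\nu(k_1,k_2,k_3),\qquad\nu=1,\dots,w.\qquad∎$$

### B.2 Proof of Proposition 3.2

Let $\ell=\lceil(A+1)\log_2S\rceil$. Then
$$y_k<2^\ell,\qquad S^2\le2^\ell\le H^{\mathcal O(1)},\qquad n\ell=\mathcal O(S).$$
We apply Lemma B.1 with $L'=\mathcal O(L)$ and a fixed $u\in[2^{-\ell-1},2^{-\ell}]$. The condition $8NL'u\le1$ holds for large $S$, since $NL\le S$. Unused storage positions are filled with zeros.

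Every address $k_i$ below is obtained from $k$ by divisions with remainder. By Proposition 3.1, a module of light size turns a sufficiently accurate approximation of $k$ into numbers $z_i$ with $|z_i-(4k_i+2)u|\le u$. We carry these numbers, together with $u$ and the input.

**Case 1: $b\le\ell$.** Here each table entry is spread over several weights. Produce $u$ by Step 2 of Appendix A. Put $b'=\max\{b,1\}$ and $D=\lceil\ell/b'\rceil$, and expand
$$y_k=\sum_{j<D}2^{b'j}\delta_{k,j},\qquad0\le\delta_{k,j}<2^{b'}.$$
Then $2^{-b}\delta_{k,j}\in\mathbb A\cap[0,1]$, also when $b=0$. Since $S=N^2L(b+1)$, we have
$$nD=\mathcal O(N^2L),\qquad D=\mathcal O(\log(2NL)).$$

Let $w=\min\{D,\sqrt N\}$. Divide the digit positions into $\lceil D/w\rceil=\mathcal O(\sqrt L)$ groups of size at most $w$, and process the groups in succession. For one group, apply Lemma B.1 with
$$L'=\left\lceil\frac n{N\lfloor N/w\rfloor}\right\rceil\le1+\frac{2nw}{N^2}.$$
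It returns the numbers $8u2^{-b}\delta_{k,j}$ for all $j$ in the group. Multiply them in parallel by the constants $2^{b+b'j}/(8u)\le H^{\mathcal O(1)}$, and add the scaled results to an accumulator.

Each multiplication is light, so the parallel multiplications need width at most $cw\sqrt N\le cN$. Each of the $D\le H^{\mathcal O(1)}$ terms can be given any polynomial accuracy, and hence so can their sum $y_k$. The total depth is
$$\lceil D/w\rceil\cdot\mathcal O(L'+\sqrt L)=\mathcal O(nD/N^2+L)=\mathcal O(L).$$

**Case 2: $b>\ell$.** Here each weight holds a block of table entries. Both $u=2^{-\ell}$ and $1/2$ belong to $\mathbb A$. Put $\ell'=\ell+1$ and $m=\lfloor b/\ell'\rfloor\ge1$.

*Storage.* Divide the table into consecutive blocks of length $m$. Store a block $(x_0,\dots,x_{m-1})$ as
$$\theta=\sum_{i<m}x_i2^{-(i+1)\ell'}\in\mathbb A.$$
There are $\lceil n/m\rceil=\mathcal O(N^2L)$ blocks. Define the tails
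$$\xi_i=2\sum_{j=i}^{m-1}x_j2^{-(j-i+1)\ell'},\qquad0\le i\le m.$$
Since $x_j\le2^\ell-1$, they lie in $[0,1)$. They also satisfy
$$\tau(2^{j\ell'}\xi_i)=\xi_{i+j}\quad(i+j\le m),\qquad2^\ell\xi_i=x_i+\tfrac12\xi_{i+1}\quad(i<m).\tag{B.2}$$
The first identity holds because $2^{j\ell'}\xi_i-\xi_{i+j}$ is an even integer.

Lemma B.1 with $w=1$ returns $8u\theta$ for the block containing $y_k$. Amplification by $2^{\ell-2}$ gives $\xi_0=2\theta$ exactly.

*Coarse shift.* Let $y_k=x_i$. Put $g=\lceil(\log_2R)/\ell'\rceil$ and write $i=gk_4+i_0$ with $0\le i_0<g$. Run one round for each $j=0,\dots,\lfloor(m-1)/g\rfloor$. Round $j$ starts with $\xi_{gj}$ and the counter $4ju$, and does the following.

1. It computes $\chi_j(z_4)$ and amplifies it by $2^{\ell-1}$, obtaining $\mathbf 1_{\{j=k_4\}}$. The thresholds lie in $[0,1]$ for large $S$, because $m\le S$ and $u\le S^{-2}$.
2. It adds $\min\{\xi_{gj},\mathbf 1_{\{j=k_4\}}\}$ to an accumulator.
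3. Unless it is the last round, it computes $\xi_{g(j+1)}=\tau(2^{g\ell'}\xi_{gj})$.

All these operations are exact, and the accumulator ends at $\xi_{gk_4}$. Since $g\ell'\ge\log_2R$, (A.1) shows that each round has width $c\sqrt N$ and depth $\mathcal O(g\ell'/\log R)$. There are at most $1+b/(g\ell')$ rounds. By (3.1) and $g\ell'\le\log_2R+\ell'=\mathcal O(\log H)$, their total depth is
$$\mathcal O\left(\frac{g\ell'+b}{\log R}\right)=\mathcal O(\lambda+L)=\mathcal O(L).$$

*Fine shift.* We have $i_0\ell'<\log_2R$. By Proposition 3.1(iii), the number $2^{i_0\ell'}=R\cdot2^{-(\log_2R-i_0\ell')}$ is a light function of $k$. Equations (B.2) and (3.3) now give
$$y_k=\operatorname{St}_{1/2}\Big(2^\ell\,\tau\big(2^{i_0\ell'}\xi_{gk_4}\big)\Big),$$
which is a light program in $k$ and $\xi_{gk_4}$.

In both cases the complete module has width at most $cN$ and depth $\mathcal O(L)$. Hence $k\mapsto y_k$ is feasible. ∎
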